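# Beyond $\sqrt{LN}$: Dynamic Regret for Non-Stationary Reinforcement Learning with Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic decision making in an environment that belongs to a general model class and changes $L$ times during $N$ episodes. Methods based on restarts guarantee regret of order $\sqrt{LN}$, even if the optimal policy never changes. We give an algorithm whose regret against every sequence of policies with $S$ switches is $\sqrt{(S+1)N}+L$, up to factors polynomial in the complexity of the problem and in $\log N$. It needs neither $S$ nor $L$. The result holds for every class satisfying a second-order regularity condition, which we verify for linear mixture MDPs, factored MDPs and nonlinear control with Gaussian noise. The rate is optimal, and it fails if the condition is relaxed to any order below two. Under the learning-parity-with-noise assumption, it cannot be attained in polynomial time.

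## 1 Introduction

In episodic reinforcement learning, a learner repeatedly selects a policy, observes a trajectory and suffers a loss. When the environment changes over time, the learner is compared with a changing sequence of policies. There are then two natural measures of difficulty: the number $L$ of changes in the environment, and the number $S$ of changes in the comparator. The second can be far smaller than the first.

For finite-armed bandits, only $S$ matters. Auer et al. (2002) obtained regret of order $\sqrt{(S+1)N}$ for known $S$. Abbasi-Yadkori, György and Lazić (2023) and Suk and Kpotufe (2022) removed the need to know $S$ when the comparator is the sequence of optimal arms. Zhang (2026) did so for all comparators against an oblivious adversary. Against an adaptive adversary this is impossible (Marinov and Zimmert, 2021).

These bounds are polynomial in the number of arms, so they say little when the arms are policies. The general reduction of Wei and Luo (2021) handles large policy classes, but its bound is $\sqrt{LN}$ even for $S=0$. The dependence on $L$ cannot simply be removed: when transitions change in every episode, regret is exponential in the episode length (Tian et al., 2021; Schlisselberg et al., 2026). Jin et al. (2023) pay additively for the total distance of the transitions from one fixed kernel, but a single lasting change can make that distance linear in $N$.

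We prove that, for a broad family of model classes,
$$\text{regret}\ \lesssim\ \sqrt{(S+1)N}+L .$$
Thus a fixed optimal policy can be learned at the stationary rate $\sqrt N$ through $\sqrt N$ arbitrary changes of the model, where the restart bound is $N^{3/4}$. The condition we need is that the value of a policy can be estimated from other policies' data with bias *quadratic* in the Hellinger error of a fitted model. It holds for linearly parametrized dynamics, and for suitably smooth ones, on arbitrary state spaces. With an exponent below two the result is false, and with exponent one the regret $\sqrt{LN}$ can be unavoidable.

The reason for the improvement is simple. A stationary segment of length $n$ determines the model only to accuracy $n^{-1/2}$. The first-order part of this error can be turned into zero-mean noise, which averages out across segments. What remains is $1/n$ per episode, or a constant per segment.

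Three obstacles stand between this observation and an algorithm. First, the segments are unknown. We therefore telescope estimates over all window lengths, in such a way that a change has bounded effect at each length. Second, the comparator may have exponentially small weight, and forced exploration is too expensive. We instead correlate the policies played within a window, without altering their marginal law. Third, the sampling distribution must be frozen for long periods. We recover the cost of this delay with a small tilt of that distribution.

We use several existing ideas: one-step or doubly robust estimation (Robins et al., 1994), multilevel Monte Carlo (Giles, 2008), a test in the style of Lepski (1991), and implicit exploration (Neu, 2015). The layer that adapts to $S$ follows the design of Zhang (2026): a fixed-share main learner, randomized challengers on dyadic intervals, and a learning rate that doubles when the challengers have earned enough credit. We prove the version needed here.

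### 1.1 Notation

For a distribution $p$ and a vector $v$ on a finite set, $\langle p,v\rangle$ and $\mathrm{Var}_p(v)$ are the mean and variance of $v$ under $p$. Operations on vectors are coordinatewise, and $x_+=\max\{x,0\}$. We write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le\mathrm{Hel}$.

With the quantities defined in Section 2, let $\Lambda=\kappa\ln(3N|\Pi||\mathcal M|)$. Both $x\lesssim y$ and $x=O^*(y)$ mean $x\le c\Lambda^cy$ for a universal constant $c$.

## 2 Problem setting

We use a non-stationary version of the framework of Foster et al. (2021). The learner knows a finite policy set $\Pi$, a finite model class $\mathcal M$, and a set $\mathcal L$ of loss functions from observations to $[0,1]$. A model $M$ assigns a distribution $M(\pi)$ over observations to each policy $\pi$. Let $f(M,\ell,\pi)=\mathbb E_{o\sim M(\pi)}\ell(o)$.

An oblivious adversary fixes $M_n\in\mathcal M$ and $\ell_n\in\mathcal L$ for $n=1,\dots,N$. In episode $n$ the learner selects $\pi_n$, observes $o_n\sim M_n(\pi_n)$, and is then told $\ell_n$. Unknown costs, as in a bandit problem, are part of the observation and hence of the model. With $f_n=f(M_n,\ell_n,\cdot)$, the regret against $u\in\Pi^N$ is
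$$\mathrm{Reg}(u)=\sum_{n=1}^N\big(f_n(\pi_n)-f_n(u_n)\big).$$
Let $S$ count the indices with $u_n\ne u_{n+1}$, and let $L$ count those with $M_n\neq M_{n+1}$. Changes of $\ell_n$ are not counted. Choosing $u_n\in\arg\min f_n$ gives the dynamic regret.

For a distribution $\mu$ on $\Pi$, let $M(\mu)$ be the law of $(\pi,o)$ when $\pi\sim\mu$ and $o\sim M(\pi)$. Put $D_\mu(M,M')=\mathrm{Hel}^2(M(\mu),M'(\mu))$.

**Definition 2.1.** The problem is *$\kappa$-regular*, where $\kappa\ge1$, if for every $\widehat M\in\mathcal M$ and every $\mu$ there is a set $C(\widehat M,\mu)\subseteq\Pi$ of $\mu$-mass at least $1/2$ with the following property. For every $\pi$ in this set and every $\ell\in\mathcal L$, some measurable function $g$ with $|g|\le\kappa$ satisfies
$$\big|\mathbb E_{M(\mu)}\,g-f(M,\ell,\pi)\big|\le\kappa\big(D_\mu(M,\widehat M)+1/N\big)\qquad\text{for all }M\in\mathcal M. \tag{1}$$

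Our main examples are sequential. An episode has $H$ steps, and $o$ is the whole trajectory. At step $h$, given the history $z_h$ including the current action, the next observation $y_h$ has density $p_\theta(\cdot\mid z_h)$, where $\theta\in\mathbb R^d$.

Call the family *locally linear* with constant $c_0\ge1$ if, for each parameter $\hat\theta$, there is a function $\psi(y\mid z)\in\mathbb R^d$ such that, for all $\theta$ and $z$,
$$\int\delta=0,\qquad\int|p_\theta-p_{\hat\theta}-\delta|\le c_0e(z),\qquad \frac{e(z)}{c_0}\le\int\frac{\delta^2}{p_{\hat\theta}+|\delta|}\le c_0e(z). \tag{2}$$
Here $\delta=\langle\psi,\theta-\hat\theta\rangle$, the integrals are over $y$, and $e(z)=\mathrm{Hel}^2(p_\theta(\cdot\mid z),p_{\hat\theta}(\cdot\mid z))$.

**Proposition 2.2.** Every finite subset of a locally linear family is $\kappa$-regular with $\kappa=O(c_0^3d^2H^4\log(2c_0HN))$. This holds for any finite set of history-dependent policies and for all trajectory losses with values in $[0,1]$.

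The proof is in Appendix A.

## 3 Algorithm

We use the parameters
$$B=\lceil\log_2(4N|\Pi|)\rceil,\quad K_0=\lceil\tfrac12\log_2N\rceil,\quad\Gamma=2\ln(N^{10}|\mathcal M|),\quad b=70\kappa B\Gamma .$$
We assume $N\ge16B^2$, since otherwise $N\lesssim1$. Two more parameters, $\lambda\lesssim1$ and then $\omega\lesssim1$, are fixed in the analysis. They do not depend on $S$ or $L$.

The algorithm runs one *main thread* and $K_0(\lfloor\log_2N\rfloor+1)$ *challengers*. Each thread owns $r=2BK_0+1$ *slots*, and $R\lesssim1$ denotes the total number of slots.

Episodes are grouped into *rounds* of $R$ episodes. At the start of a round every slot selects a policy. A fresh uniformly random permutation then matches slots to episodes. After episode $N$ we pad with the model $M_N$ and zero losses, for which we take $g=0$.

### 3.1 The PolicySwitch algorithm

For $0\le m<K_0$, put
$$W_m=2B\,2^{K_0-m},\qquad \eta_m=\frac1{32\lambda RW_m},\qquad A_m=\frac N{W_m}.$$
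Note that $W_m\le4B\sqrt N\le N$, so $W_m\lesssim A_m$.

The subroutine $\mathrm{Eval}(p,W)$ of Section 3.2 occupies one thread for an *epoch* of $W$ rounds. It returns a vector $Y\in[-\lambda W,\lambda W]^\Pi$ of estimated cumulative losses.

The algorithm proceeds in phases $m=0,1,\dots$, and resets everything at the start of each phase. Phase $m$ works as follows.

**Main thread.** Start with $p$ uniform. Repeatedly call $\mathrm{Eval}(p,W_m)$, set $X=Y-\langle p,Y\rangle$, and update
$$p\leftarrow\Big(1-\frac1N\Big)\frac{p/(1+\eta_mX)}{\langle p,1/(1+\eta_mX)\rangle}+\frac1{N|\Pi|}.$$

**Challengers.** These are indexed by $1\le s\le K_0$ and $0\le i\le\log_2N$. If $m+s<K_0$, challenger $(s,i)$ divides the phase into consecutive intervals of length $2^iW_{m+s}$. At the start of each interval it is *launched*, independently, with probability $2^{-s}$. Whenever a challenger is not launched, its slots draw policies from the main thread's current $p$.

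A launched challenger starts with weights $w\equiv1/(N|\Pi|)$. Write $|w|$ for their sum. Until its interval ends, it repeatedly sets
$$v=\frac w{1+|w|},\qquad q=\Big(1-\frac{|v|}2\Big)p+\frac v2,$$
calls $\mathrm{Eval}(q,W_{m+s})$, and updates $w\leftarrow w/(1+\eta_{m+s}X)$ with $X=Y-\langle p,Y\rangle$. Its *credit* is $\Phi=\ln(1+|w|)/\eta_{m+s}\ge0$.

**Ending a phase.** Let $\Psi$ be the sum of the current or final credits of all launches in the phase. If $m<K_0-1$ and $\Psi\ge\omega A_m$ at the end of a main epoch, phase $m+1$ begins.

In all updates $|\eta X|\le1/16$. Every distribution passed to Eval is at least $1/(2N|\Pi|)$ in each coordinate.

### 3.2 Evaluation of policies

We describe $\mathrm{Eval}(p,W)$ for $W=2B2^K$. For each level $k=1,\dots,K$, divide the epoch into *windows* of $2B2^k$ rounds. Level $k$ owns $2B$ slots. In each window it runs a *survey* of order $k$ on $B$ of them. If $k\ge2$, it runs a survey of order $k-1$ on the other $B$.

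We first describe complete surveys. Only part of each is actually executed.

**A survey of order $i$.** Divide the first half of the window into $B$ equal parts, and let $U_1=\Pi$. For $j=1,\dots,B$, as long as $U_j\neq\emptyset$:

1. Put $\mu_j=p(\cdot\mid U_j)$. In the first $2^i$ rounds of part $j$, slot $j$ plays independent draws from $\mu_j$.
2. Let $\widehat M_j$ be the maximum likelihood estimate from these observations.
3. Define the *cell* $C_j=U_j\cap C(\widehat M_j,\mu_j)$, and put $U_{j+1}=U_j\setminus C_j$.

Ties and the choices in Definition 2.1 are resolved by fixed rules. Since $p(U_{j+1})\le p(U_j)/2$ and $2^{-B}<\min p$, the cells partition $\Pi$.

In the second half of the window, slot $j$ again plays independent draws from $\mu_j$. It raises an *alarm* in round $t$ if some interval $I'$ of the second half, ending at $t$, satisfies
$$|I'|\,D_{\mu_j}(\widehat M_j,\widehat M_{I'})>6B\Gamma .$$
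Here $\widehat M_{I'}$ is the slot's maximum likelihood estimate on $I'$.

**The difference of two surveys.** Fix a window $I$. Let $\pi$ lie in cell $C_j$ of the order-$k$ survey and in cell $C'_{j'}$ of the order-$(k-1)$ survey.

Let $g$ be the average, over the episodes $n$ of $I$, of the functions that (1) provides for $(\widehat M_j,\mu_j,\pi,\ell_n)$. Define $g'$ in the same way from the other survey. For $k=1$, take $g'=0$ and $C'_{j'}=\Pi$. Set
$$\Delta(\pi)=2\sum_t\big(g(O_t)-g'(O'_t)\big),$$
where $O_t$ and $O_t'$ are the policy–observation pairs of the two slots. The sum runs over the second half of $I$, up to and including the first alarm of either slot.

**What is executed.** At the start of each window, draw an independent reference policy $\pi^\circ\sim p$. Slot $j$ of a survey follows the instructions above only if $\pi^\circ\in U_j$. Otherwise, and in all rounds where it has no instruction, it plays $\pi^\circ$.

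With $\rho(\pi)=p(C_j\cap C'_{j'})$ and $\gamma_I=|I|/W$, define
$$Y_I(\pi)=\frac{\mathbb I\{\pi^\circ\in C_j\cap C'_{j'}\}}{\rho(\pi)+\gamma_I}\big(\Delta(\pi)+b\big)-b. \tag{3}$$
The learner can compute $Y_I$. If $\pi^\circ\in C_j$, then slots $1,\dots,j$ have all been executed, and they do not depend on later slots.

**Output and tilt.** Let $Z_t$ be the sum of $Y_I$ over all windows completed in the first $t$ rounds of the epoch, clipped to $[-\lambda W,\lambda W]$. The output is $Y=Z_W$. In round $t$, one further slot draws from the tilted distribution
$$p\cdot\Big(1-\frac{Z_{t-1}-\langle p,Z_{t-1}\rangle}{2\lambda W}\Big). \tag{4}$$
Any remaining slots draw from $p$.

### 3.3 Regret of PolicySwitch

**Theorem 3.1.** There is a universal constant $c$ such that, on every $\kappa$-regular problem and for every $u\in\Pi^N$, PolicySwitch satisfies
$$\mathbb E[\mathrm{Reg}(u)]\le c\,\big(\kappa\ln(3N|\Pi||\mathcal M|)\big)^c\,\Big(\sqrt{(S+1)N}+L\Big).$$

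The model classes in the next statement need not be finite.

**Corollary 3.2.** Expected regret $\mathrm{poly}(d,H,\log(N|\Pi|))\,(\sqrt{(S+1)N}+L)$ is attainable, without knowing $S$ or $L$, in both of the following settings.

1. The kernels are linear: $p_\theta(y\mid z)=\langle\psi(y\mid z),\theta\rangle$ for a known $\psi$. This includes linear mixture MDPs (Ayoub et al., 2020) on arbitrary state spaces. It also includes factored MDPs, with $d$ the total size of the conditional probability tables and $H$ the number of state coordinates generated in an episode.
2. The next state is $\Theta\phi(z)+\sigma\xi$, where $\phi$ and $\sigma$ are known, $\xi$ is standard Gaussian, and the matrix $\Theta$ has $d$ entries (Kakade et al., 2020). Here the bound is also polynomial in $\sup_{\Theta,z}\|\Theta\phi(z)\|/\sigma$.

The term $\sqrt{(S+1)N}$ is necessary already for prediction with two experts, which is a $1$-regular problem with a single model. The next result shows that the term $L$ and the exponent in (1) are sharp too.

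**Theorem 3.3.** Let $\nu\in[1/2,1]$, $N\ge2$ and $0\le L<N$. There is a problem with one loss function and $\log(|\Pi||\mathcal M|)=O(\log^2N)$ such that:

- Definition 2.1 holds with $\kappa=1$ when the right side of (1) is replaced by $D_\mu(M,\widehat M)^\nu$.
- Every algorithm has expected dynamic regret at least $(L+1)^\nu N^{1-\nu}/50$ on some sequence with at most $L$ changes and a fixed optimal policy.

Our algorithm enumerates policies. Some computational inefficiency is unavoidable.

**Proposition 3.4.** Assume that parities cannot be learned in polynomial time from uniform examples with noise rate $1/4$. Consider MDPs with two states, two actions, a fixed optimal policy and $L\le\sqrt N$. For no $\xi>0$ does a polynomial-time learner achieve expected regret $\mathrm{poly}(H)N^{3/4-\xi}$ on them.

On the instances used in the proof, Corollary 3.2 gives $\mathrm{poly}(H,\log N)\sqrt N$. We prove Theorem 3.1 next and the other statements in Appendix A.

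## 4 Analysis

Let $\bar f_t$ be the average of $f_n$ over round $t$, and write $\bar f_I=\sum_{t\in I}\bar f_t$. Because of the random permutations, we may charge a slot $\bar f_t(\pi)$ for playing $\pi$ in round $t$ without changing the expected loss.

We similarly charge the comparator $R\bar f_t(\bar u_t)$, where $\bar u_t$ is its first policy in round $t$. This changes the regret by at most $RS$.

From now on we condition on all permutations, so each slot faces a deterministic sequence of models. For an interval $I$ of rounds, $L_I$ is the number of model changes inside $I$. Thus $L_I\le R|I|$.

### 4.1 Useful lemmas

For $n$ independent samples from $M(\mu)$, the maximum likelihood estimate satisfies
$$\mathbb P\big(nD_\mu(\widehat M,M)>\Gamma\big)\le N^{-10}. \tag{5}$$
Indeed, apply Markov's inequality to the square root of the likelihood ratio. A given $M'$ has likelihood at least that of $M$ with probability at most $(1-D_\mu(M',M)/2)^n$. A union bound gives (5).

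We couple the execution of Eval with the complete surveys, which are independent of $\pi^\circ$.

For $i\ge1$, run a complete survey of order $i$ on a constant model $M$. Define $F_i(M,\ell,\pi)$ as the expectation of $\mathbb E_{M(\mu_j)}g$, where $C_j\ni\pi$ and $g$ is given by (1) for $(\widehat M_j,\mu_j,\pi,\ell)$. This does not depend on the level at which the survey is run. Put $F_0=0$. By (1) and (5),
$$|F_i-f|\lesssim2^{-i}\qquad(0\le i\le K_0). \tag{6}$$
For a level-$k$ window $I$, define the ideal increment
$$\Delta_I^*=\frac1R\sum_{n\text{ in }I}(F_k-F_{k-1})(M_n,\ell_n,\cdot).$$

**Lemma 4.1.** Let $\mathcal S$ be the first halves of the complete surveys in a window $I$, and let $\bar\Delta=\mathbb E[\Delta\mid\mathcal S]$. For every $\pi$:

1. For every outcome of $\mathcal S$, we have $|\bar\Delta(\pi)|\le b(1+L_I)$ and $\mathbb E[\Delta(\pi)^2\mid\mathcal S]\lesssim|I|(1+L_I)$.
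2. If $L_I=0$, then $|\mathbb E\Delta(\pi)-\Delta^*_I(\pi)|\le4\kappa N^{-6}$.

*Proof.* We always have $|\Delta|\le2\kappa|I|$. This proves the first part for $k=1$, where $|I|=4B$.

Let $k\ge2$ and condition on $\mathcal S$. By (5), outside an event of probability $2N^{-8}$, both slots used for $\pi$ satisfy $|I'|D(\widehat M_{I'},M)\le\Gamma$ on every second-half interval $I'$ where their model is a constant $M$. Here $D$ refers to the slot's own sampling distribution.

If such an interval ends before the first alarm, the triangle inequality for $\sqrt D$ gives
$$|I'|\,D(\widehat M_j,M)\le12B\Gamma+2\Gamma\le14B\Gamma .$$
The rounds before the alarm form at most $1+L_I$ such intervals. Let $D_t$ and $D'_t$ be the divergences between the fitted and actual models of the two slots in round $t$. Each of $\sum_t D_t$ and $\sum_t D'_t$, over the rounds included in $\Delta$, is therefore at most $14B\Gamma(1+L_I)+2$.

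By (1), the mean $a_t$ of $g(O_t)-g'(O_t')$ satisfies
$$|a_t|\le\kappa(D_t+D'_t+2/N)+\mathbb I\{\text{round }t\text{ contains a change}\}.$$
Also $|a_t|\le2\kappa$ on the exceptional event. Summing over the included rounds, we obtain $\mathbb E[2\sum_t|a_t|\mid\mathcal S]\le b(1+L_I)$.

The difference $\Delta-2\sum_ta_t$ is a stopped martingale with second moment at most $8\kappa^2|I|$. Together with $2\sum_t|a_t|\le2\kappa|I|$, this gives both claims of the first part.

Now let $L_I=0$. With probability at least $1-N^{-7}$, the bound in (5) holds for all survey estimates and for all interval estimates of the two slots. In a survey of order $i\in\{k-1,k\}$, every tested interval has $|I'|\le2B2^i$. Hence
$$|I'|D(\widehat M_j,\widehat M_{I'})\le4B\Gamma+2\Gamma\le6B\Gamma,$$
and no alarm occurs. Without stopping at alarms, the mean of $\Delta$ would be exactly $\Delta_I^*$. This proves the second part. ∎

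The next lemma contains everything that the rest of the proof uses about Eval.

**Lemma 4.2.** There are $\lambda,\beta\lesssim1$ with the following property. Run $\mathrm{Eval}(p,W)$ on an epoch $E$, and put $\beta_E=\beta(1+L_E)$ and $\eta=1/(32\lambda RW)$. Conditionally on the past,
$$\mathbb EY\le\bar f_E+\beta_E,\qquad\langle p,\mathbb EY\rangle\ge\langle p,\bar f_E\rangle-\beta_E. \tag{7}$$
Moreover, the expected total charge of the $r$ slots is at most
$$r\langle p,\bar f_E\rangle-4R\eta\,\mathbb E\mathrm{Var}_p(Y)+\beta_E. \tag{8}$$

*Proof.* Number the rounds of $E$ from $1$. The vectors $Y_I$ are independent across windows and levels.

*Means.* By (3),
$$\mathbb E[Y_I\mid\mathcal S]=\bar\Delta-\frac{\gamma_I}{\rho+\gamma_I}(\bar\Delta+b).$$
This is a convex combination of $\bar\Delta$ and $-b$, so $|\mathbb EY_I|\le b(1+L_I)$.

If $L_I=0$, then $0\le\bar\Delta+b\le2b$, so the subtracted vector is nonnegative. Its $p$-average is at most $2bB^2\gamma_I$, because there are at most $B^2$ intersections of cells. Note that $\sum_I\gamma_I=K$.

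The ideal increments telescope over the levels. By (6), their contributions from rounds $1,\dots,t$ add up to $\bar f_{[1,t]}$ with error $O^*(W2^{-K})=O^*(1)$. Also by (6), any single window, or part of one, has an ideal contribution of size $O^*(1)$.

Each level has at most one unfinished window, and at most $L_E$ windows containing a change. We apply the second part of Lemma 4.1 to all other windows. Before clipping, this gives
$$\mathbb EZ_t=\bar f_{[1,t]}-d_t+e_t,\qquad d_t\ge0,\quad\langle p,d_t\rangle\lesssim1,\quad\|e_t\|_\infty\lesssim1+L_E. \tag{9}$$

*Variances.* The first part of Lemma 4.1 gives
$$\mathrm{Var}(Y_I(\pi))\lesssim|I|(1+L_I)\,\mathbb E\frac1{\rho(\pi)+\gamma_I}.$$
Since $\langle p,1/\rho\rangle\le B^2$, the $p$-average of the variance of the unclipped sum is $O^*(W(1+L_E))$.

For each individual $\pi$, the choice of $\gamma_I$ bounds this variance by $O^*(W^2)$. It also gives $|Y_I(\pi)|\lesssim W$. The unclipped sum has mean of size $O^*(W)$, and its absolute value is always $O^*(W^2)$.

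By Bernstein's inequality, we can thus fix $1\le\lambda\lesssim1$ so that any given coordinate of $Z_t$ is clipped with probability at most $N^{-3}$. Clipping then changes each mean by $O^*(1)$. So (9) holds after clipping too, which proves (7).

Clipping cannot increase the distance to $\bar f_E\in[0,W]^\Pi$. Before clipping, the absolute bias is $O^*(W)$ everywhere and $O^*(1+L_E)$ on average under $p$. Therefore
$$\mathbb E\langle p,(Y-\bar f_E)^2\rangle\lesssim W(1+L_E). \tag{10}$$

*Charges.* Given $U_j$, a survey slot with an instruction plays a policy with law $p(U_j)\mu_j+p\,\mathbb I_{U_j^c}=p$. So every slot except the tilted one has expected charge $\langle p,\bar f_E\rangle$.

By (4) and (9), the excess charge of the tilted slot is
$$-\frac1{2\lambda W}\sum_t\mathrm{Cov}_p(\mathbb EZ_{t-1},\bar f_t)\le-\frac{\mathrm{Var}_p(\bar f_E)}{4\lambda W}+O^*(1+L_E).$$
Here we used $|\mathrm{Cov}_p(v,\bar f_t)|\le\langle p,|v|\rangle$ and the identity
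$$2\sum_t\mathrm{Cov}_p(\bar f_{[1,t-1]},\bar f_t)=\mathrm{Var}_p(\bar f_E)-\sum_t\mathrm{Var}_p(\bar f_t).$$
Finally, (10) gives $\mathrm{Var}_p(\bar f_E)\ge\frac12\mathbb E\mathrm{Var}_p(Y)-O^*(W(1+L_E))$. Since $4R\eta=1/(8\lambda W)$, this proves (8). ∎

### 4.2 Preliminaries to the proof of Theorem 3.1

Condition on the history at the start of phase $m$, and number its rounds from $1$. Write $W=W_m$ and $\eta=\eta_m$. Let $T\le2N$ be the first multiple of $W$ that reaches the horizon, and let $\tau\le T$ be the last round of the phase. Let $\mathcal R_m$ and $L_m$ be the regret and the number of model changes in the phase.

For the analysis, let all threads continue until round $T$. The main thread uses only its own slots, so its whole trajectory is independent of the launch coins.

For a round $t$ in a main epoch $E$ with distribution $p$ and output $Y$, define
$$x_t=\langle p,\bar f_t\rangle-\bar f_t(\bar u_t)-\frac{2\eta\mathrm{Var}_p(Y)+2\beta_E}W .$$
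The constants in the next two lemmas do not depend on $\omega$.

**Lemma 4.3.** We have
$$\mathbb E\mathcal R_m\le R\,\mathbb E\sum_{t\le\tau}x_t-\mathbb E\Psi_\tau+O^*(A_m+\mathbb EL_m).$$

*Proof.* Consider an epoch $E'$ of a launched challenger with rate $\eta'$. We have $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$. So its credit changes by
$$\Phi_{\rm new}-\Phi\le-\langle v,X\rangle+2\eta'\langle v,X^2\rangle\le2\langle p-q,Y\rangle+8\eta'\mathrm{Var}_q(Y).$$
The second inequality uses $v\le2q$ and $\langle p-q,Y\rangle^2\le\mathrm{Var}_q(Y)$. The latter holds because $|p/q-1|\le1$.

By (7), $\mathbb E\langle p-q,Y\rangle\le\langle p-q,\bar f_{E'}\rangle+2\beta_{E'}$. With (8), the challenger's expected charge in $E'$ is therefore at most
$$r\langle p,\bar f_{E'}\rangle-\tfrac r2\,\mathbb E[\Phi_{\rm new}-\Phi]+3r\beta_{E'}.$$

Whether an epoch is run in the phase is decided before it starts, so we may sum these bounds. Each challenger runs at most $2^{-s}\cdot2N/W_{m+s}=2A_m$ epochs in expectation. Its initial credits add up to at most $2/(\eta'W_{m+s})\lesssim1$.

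For the main thread, the negative term in (8) covers the variance term in $R\sum_t x_t$. Its terms $\beta_E$ add up to $O^*(A_m+L_m)$. Since $r\ge2$ and $\Psi_\tau\ge0$, the lemma follows. ∎

**Lemma 4.4.** There is a random variable $G\ge0$ with $\mathbb EG\lesssim W$ such that $\sum_{t\in J}x_t\le G$ for every interval $J\subseteq[1,T]$ on which $\bar u$ is constant.

*Proof.* The normalizer in the main update is at most $1+2\eta^2\mathrm{Var}_p(Y)$, and $p\ge1/(N|\Pi|)$. For any run of consecutive epochs and any $\pi$, telescoping $\ln p(\pi)$ gives
$$-\sum\ln(1+\eta X(\pi))\le\ln(N|\Pi|)+2+2\eta^2\sum\mathrm{Var}_p(Y).$$
By (7), the sum
$$\zeta=\sum\Big[\ln(1+\eta X(\pi))+\eta\big(\langle p,\bar f_E\rangle-\bar f_E(\pi)-2\beta_E\big)\Big]$$
satisfies $\mathbb Ee^\zeta\le1$. Let $\zeta^*$ be the maximum of $\zeta_+$ over all runs and policies. Then $\mathbb E\zeta^*\le\ln(1+4N^2|\Pi|)$.

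An interval consists of one such run and at most $2W$ further rounds, in which $x_t\le1$. So we may take $G=2W+(\zeta^*+\ln(N|\Pi|)+2)/\eta$. ∎

Let $m^*$ be the smaller of $K_0-1$ and the first $m\ge0$ with $4^m\ge S+1$. Then
$$A_{m^*}\le\sqrt{(S+1)N},\qquad(S+1)W_m\le16B^2A_m\quad\text{for }m\ge m^*. \tag{11}$$

### 4.3 Bounding the regret in phases $m\ge m^*$

By Lemma 4.4, $\sum_{t\le\tau}x_t\le(S+1)G$. So Lemma 4.3 and (11) give
$$\mathbb E\mathcal R_m\le c_1(A_m+\mathbb EL_m)-\mathbb E\Psi_\tau$$
for some $c_1\lesssim1$ that does not depend on $\omega$. Fix $\omega=2c_1$. If phase $m+1$ starts, then $\Psi_\tau\ge c_1A_{m+1}$.

Now remove the conditioning, and let $P_m$ be the probability that phase $m$ starts. The total expected regret of these phases is at most
$$c_1\sum_{m\ge m^*}(A_mP_m-A_{m+1}P_{m+1})+c_1L\le c_1(A_{m^*}+L). \tag{12}$$

### 4.4 Bounding the regret in phases $m<m^*$

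Condition again on the start of the phase. Put $s=m^*-m$, $W'=W_{m^*}$ and $\eta'=\eta_{m^*}$.

Divide $[1,T]$ into blocks of length $W'$, and discard the at most $S$ blocks in which $\bar u$ switches. The remaining blocks can be partitioned into a family $\mathcal J$ of at most $2(S+1)(\log_2N+1)$ dyadic intervals, on each of which $\bar u$ is constant. Each $J\in\mathcal J$ is an interval of some challenger $(s,i)$. Let $\chi_J$ indicate its launch, and define
$$\beta'_J=\sum_{\text{blocks }E'\subseteq J}\beta_{E'},\qquad y_J=\Big(\sum_{t\in J}x_t-4\beta'_J\Big)_+\le G .$$

Suppose that $J$ is launched, and let $\pi$ be the comparator on $J$. Consider one epoch $E'$ of this challenger. By (7), the vector $\bar f_{E'}+\beta_{E'}-\mathbb EY$ is nonnegative and has $q$-average at most $2\beta_{E'}$. Since $p\le2q$, it follows that
$$\mathbb EX(\pi)\le\bar f_{E'}(\pi)-\langle p,\bar f_{E'}\rangle+4\beta_{E'}.$$
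Hence
$$\zeta_J=\sum_{E'\subseteq J}\Big[\ln(1+\eta'X(\pi))+\eta'\big(\langle p,\bar f_{E'}\rangle-\bar f_{E'}(\pi)-4\beta_{E'}\big)\Big]$$
satisfies $\mathbb E[e^{\zeta_J}\mid\chi_J=1]\le1$. The final credit $\Phi_J$ is nonnegative and at least $\ln w(\pi)/\eta'$. Therefore
$$y_J\le\Phi_J+\frac{\ln(N|\Pi|)+(\zeta_J)_+}{\eta'}. \tag{13}$$

The variable $y_J$ depends only on the main thread, and the event $\{\min J\le\tau\}$ is decided before $\chi_J$ is drawn. So $\chi_J$ is independent of this pair. At most one $J\in\mathcal J$ is unfinished at time $\tau$, and we bound its $y_J$ by $G$. Then (13) gives
$$2^{-s}\,\mathbb E\sum_{\min J\le\tau}y_J=\mathbb E\sum_{\min J\le\tau}\chi_Jy_J\le\mathbb E\Psi_\tau+\mathbb EG+2^{-s}O^*\big((S+1)W'\big).$$

A launch or an update increases a challenger's credit by at most the inverse of its rate. So $\Psi$ increases by $O^*(W)$ in one main epoch, and $\Psi_\tau\le\omega A_m+O^*(W)\lesssim A_m$. Using $2^sA_m=A_{m^*}$ and (11), we conclude that
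$$\mathbb E\sum_{\min J\le\tau}y_J\lesssim A_{m^*}.$$

Accounting for the discarded blocks and the unfinished interval,
$$\mathbb E\sum_{t\le\tau}x_t\le SW'+\mathbb EG+\mathbb E\sum_{\max J\le\tau}(y_J+4\beta'_J)\lesssim A_{m^*}+\mathbb EL_m .$$
By Lemma 4.3, the same bound holds for $\mathbb E\mathcal R_m$. There are fewer than $K_0$ such phases, and $\sum_mL_m\le L$. Together with (11) and (12), this proves Theorem 3.1. ∎

## 5 Conclusions

In regular model classes, only switches of the comparator enter the regret under a square root with $N$. A change of the model has a fixed price, up to logarithmic factors, and neither count needs to be known. Stationary learnability alone does not give this guarantee, and neither does any order of regularity below two.

We have not optimized the polynomial factors. Changes in unrevealed costs count toward $L$, so for finite-armed bandits the specialized bounds cited above remain stronger. Linear MDPs with unrestricted next-state measures are not covered by Proposition 2.2, and we leave their rate open.

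## A Auxiliary proofs

**Proof of Proposition 2.2.** Fix $\hat\theta$ and $\mu$. Write $p=p_\theta$, $\hat p=p_{\hat\theta}$, and $\widehat{\mathbb E}_\pi$ for expectation under $\hat\theta$ and $\pi$. For $v$ in the span of the differences $\theta-\hat\theta$, let $\delta_v=\langle\psi,v\rangle$. Define
$$\mathcal E_\pi=\sum_h\widehat{\mathbb E}_\pi e(z_h),\qquad\|v\|_\pi=\sum_h\widehat{\mathbb E}_\pi\!\int|\delta_v|,\qquad Q_\pi(v)=\sum_h\widehat{\mathbb E}_\pi\!\int\frac{\delta_v^2}{\hat p+|\delta_v|}.$$
These are finite by (2). A subscript $\mu$ denotes the average over $\pi\sim\mu$.

*A second-order expansion.* Let $\varphi$ be a trajectory function with $|\varphi|\le a$. Let $V_h(z,y)$ and $\widehat V_h(z,y)$ be its means when $\pi$ is continued from $(z,y)$ under $\theta$ and $\hat\theta$, respectively. Replacing one step at a time gives
$$\mathbb E_{\theta,\pi}\varphi-\widehat{\mathbb E}_\pi\varphi=\sum_h\widehat{\mathbb E}_\pi\int(p-\hat p)V_h .$$
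Let $\upsilon_h=|V_h-\widehat V_h|/(2a)\le1$. The same identity for the continuation, with $\mathrm{TV}\le\mathrm{Hel}$ and Cauchy–Schwarz, gives $\widehat{\mathbb E}_\pi\upsilon_h^2\le H\mathcal E_\pi$.

Since $|p-\hat p|\le(\sqrt p-\sqrt{\hat p})^2+2\sqrt{\hat p}\,|\sqrt p-\sqrt{\hat p}|$, we have $\int|p-\hat p|\upsilon_h\le2e(z)+\int\hat p\,\upsilon_h^2$. Replacing first $V_h$ by $\widehat V_h$, and then $p-\hat p$ by $\delta_{\theta-\hat\theta}$, yields
$$\Big|\mathbb E_{\theta,\pi}\varphi-\widehat{\mathbb E}_\pi\varphi-\sum_h\widehat{\mathbb E}_\pi\int\delta_{\theta-\hat\theta}\widehat V_h\Big|\le7ac_0H^2\mathcal E_\pi . \tag{14}$$

*The covered policies.* Every compact subset of $\mathbb R^d$ contains at most $d$ points that span it with coefficients in $[-1,1]$, called a barycentric spanner (Awerbuch and Kleinberg, 2008).

Take such a spanner $(v_i)$ for the unit ball of $\|\cdot\|_\mu$, modulo the kernel of this seminorm. For $\pi$ in the support of $\mu$ we have $\|v\|_\pi\le\|v\|_\mu\sum_i\|v_i\|_\pi$, and the sum has $\mu$-mean at most $d$. By Markov's inequality, on a set of policies of mass at least $3/4$,
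$$\|v\|_\pi\le4d\|v\|_\mu\quad\text{for all }v. \tag{15}$$

We treat $Q$ one scale at a time, in the spirit of Jambulapati et al. (2024). The function $x\mapsto x^2/(\hat p+|x|)$ is even and convex, and scaling $x$ by $d$ increases it by a factor of at most $d^2$. Hence $Q_\pi(\sum_ic_iv_i)\le d\sum_iQ_\pi(v_i)$ for at most $d$ terms with $|c_i|\le1$.

Consider the $k_0=O(\log(2c_0HN))$ scales $\epsilon=2^j/N$ with $0\le j\le\lceil\log_2(2c_0HN)\rceil$. At each scale, take a spanner $(v_i^\epsilon)$ of the differences $v=\theta-\hat\theta$ with $Q_\mu(v)\le\epsilon$. The sum $\sum_{\epsilon,i}Q_\pi(v_i^\epsilon)/\epsilon$ has $\mu$-mean at most $dk_0$.

So on a set of mass at least $3/4$, we have $Q_\pi(v)\le8d^2k_0(Q_\mu(v)+1/N)$ for all differences $v$. By (2),
$$\mathcal E_\pi\le8c_0^2d^2k_0(\mathcal E_\mu+1/N)\quad\text{for all }\theta. \tag{16}$$
Let $C(\widehat M,\mu)$ be the set of policies satisfying both (15) and (16).

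*The estimator.* Fix $\pi$ in this set and take $\varphi=\ell$. The first-order term in (14) is a linear functional of $v=\theta-\hat\theta$, bounded by $\|v\|_\pi\le4d\|v\|_\mu$. By the Hahn–Banach theorem and $L^1$–$L^\infty$ duality, it equals $\sum_h\widehat{\mathbb E}_\mu\int\delta_vw_h$ for some functions with $|w_h|\le4d$. Define
$$g=\widehat{\mathbb E}_\pi\ell+\sum_h\Big(w_h(z_h,y_h)-\int\hat p(\cdot\mid z_h)\,w_h(z_h,\cdot)\Big).$$
Then $|g|\le9dH$ and $\widehat{\mathbb E}_\mu g=\widehat{\mathbb E}_\pi\ell$.

The continuation value of $g$ under $\hat\theta$ is $w_h$ plus a function of $z_h$. Since $\int\delta_v=0$, the first-order term of $g$ under $\mu$ equals that of $\ell$ under $\pi$. Two applications of (14) give
$$|\mathbb E_{\theta,\mu}g-\mathbb E_{\theta,\pi}\ell|\le7c_0H^2(\mathcal E_\pi+9dH\mathcal E_\mu).$$

Finally, let $P$ and $\widehat P$ be the laws of $z_h$ under $\mu$ in the two models. By the triangle inequality and data processing,
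$$\mathrm{Hel}(\widehat P\otimes p,\widehat P\otimes\hat p)\le\mathrm{Hel}(\widehat P,P)+\mathrm{Hel}(P\otimes p,\widehat P\otimes\hat p)\le2\sqrt{D_\mu}.$$
So $\mathcal E_\mu\le4HD_\mu$, and (16) completes the proof. ∎

**Proof of Corollary 3.2.** For linear kernels, $\delta=p-\hat p$. Condition (2) holds with $c_0=4$, because
$$\tfrac12(\hat p+|\delta|)\le(\sqrt p+\sqrt{\hat p})^2\le4(\hat p+|\delta|).$$
A factored MDP has this form when the coordinates of the next state are revealed one at a time.

In the Gaussian case, let $v=(\Theta-\widehat\Theta)\phi(z)/\sigma$, and let $\xi$ be the standardized residual under $\widehat\Theta$. Take $\delta=\hat p\,\langle\xi,v\rangle$. Taylor's formula gives $\int|p-\hat p-\delta|\le\|v\|^2$. Moreover, $e(z)=2(1-e^{-\|v\|^2/8})$, and the last integral in (2) is of order $\min\{\|v\|^2,\|v\|\}$. So $c_0=O(1+\sup\|v\|^2)$.

In both cases the one-step total variation distance is bounded by a seminorm of the parameter difference. The seminorm is $\sup_z\int|\delta|$ in the first case and $\sup_z\|v\|$ in the second. The parameter set has diameter $O(c_0)$ in it, so it contains an $(N^2H)^{-1}$-net of size $O(c_0N^2H)^d$.

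Rounding each parameter to this net does not increase $L$. By coupling, it changes the expected regret by $O(1)$. Apply Proposition 2.2 and Theorem 3.1 to the net. ∎

**Proof of Theorem 3.3.** Put
$$n=\Big\lceil\frac N{L+1}\Big\rceil,\qquad\epsilon=\frac1{4\sqrt n},\qquad k_1=\lceil\log_2(8N)\rceil,\qquad k_2=\lceil\log_2(8k_1N)\rceil .$$
Let $\Pi=\{\pm1\}^{k_1}$. Models are indexed by $\theta\in\{\pm1\}^{k_1\times k_2}$, and $a(\theta)\in\Pi$ is the vector of row products of $\theta$.

Every episode reveals independent signs with means $\epsilon\theta_{ij}$, whatever the policy, and an independent loss bit. The loss is $0$ with probability $\epsilon^{2\nu}$ if $\pi=a(\theta)$, and is $1$ in all other cases.

Distinct models have $D_\mu\ge2(1-\sqrt{1-\epsilon^2})\ge\epsilon^2$, while their values differ by at most $\epsilon^{2\nu}$. So the constant function $g=f(\widehat M,\ell,\pi)$ proves the first claim.

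For the second claim, draw $a$ uniformly. In each segment of $n$ episodes, independently draw $\theta$ uniformly subject to $a(\theta)=a$. Then $a$ is always optimal.

Let $P_\pm$ be the laws of one coordinate's signs over a segment, and let $\bar P$ be their average. We have $\mathrm{TV}(P_+,P_-)\le\sqrt{2n\epsilon^2}\le1/2$. Given $a$, the signs of row $i$ in one segment have law
$$\bar P^{\otimes k_2}+a_i\Big(\frac{P_+-P_-}2\Big)^{\otimes k_2}.$$
This is within $2^{-k_2}$ of $\bar P^{\otimes k_2}$ in total variation. Hence all the signs together are within $k_1N2^{-k_2}\le1/8$ of a law that does not depend on $a$.

Until it first plays $a$, the learner sees only losses equal to $1$. So it ever plays $a$ with probability at most $1/8+N2^{-k_1}\le1/4$. Its expected regret is at least
$$\tfrac34N\epsilon^{2\nu}\ge\tfrac34N\Big(\frac{L+1}{32N}\Big)^\nu\ge\frac{(L+1)^\nu N^{1-\nu}}{50}.$$
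Averaging gives a fixed sequence with this regret. ∎

Without changes, majority votes identify $\theta$ in this problem after $\widetilde O(\epsilon^{-2})$ episodes. Its stationary regret is therefore $\widetilde O(\sqrt N)$ for every $\nu\in[1/2,1]$.

**Proof of Proposition 3.4.** The precise assumption is as follows. Let $a^*\in\mathbb F_2^H$ be uniform, and suppose we are given uniform examples $w$ whose labels $\langle w,a^*\rangle$ are flipped independently with probability $1/4$. Then no polynomial-time algorithm predicts $\langle w,a^*\rangle$ for a fresh $w$ with probability $0.9$.

We encode parities in MDPs as Abbasi-Yadkori et al. (2013) do, and simulate weak signals in the manner of the rejection kernels of Brennan et al. (2018).

Let $N=n^2$, and use $n$ segments of length $n$, each with its own uniform $w$. The state evolves as $x_{h+1}=x_h\oplus w_ha_h$ from $x_1=0$. Let $P_j$ be the law of $n$ independent bits, each equal to $j$ with probability $1/2+\epsilon$. The loss in the $i$th episode of a segment is $x_{H+1}\oplus b_i$, where $(b_i)\sim P_{\langle w,a^*\rangle}$. The action sequence $a^*$ is always optimal, and ending in the wrong state costs $2\epsilon$.

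Take $\epsilon=c/\sqrt{n\ln n}$ with $c$ small. By Hoeffding's inequality, the event $P_0/P_1\in[1/3,3]$ has probability at least $1-n^{-2}$, and by symmetry this probability is the same under both laws. Let $\widetilde P_j$ be $P_j$ conditioned on this event. Then $Q_j=\frac32\widetilde P_j-\frac12\widetilde P_{1-j}$ is a distribution that can be sampled efficiently, and
$$\tfrac34Q_j+\tfrac14Q_{1-j}=\widetilde P_j.$$
So one noisy example $(w,y)$ per segment, with bits drawn from $Q_y$, simulates the whole interaction to total variation distance $1/n$.

Let $n$ be a sufficiently large power of $H$. Regret $\mathrm{poly}(H)N^{3/4-\xi}$ is then $o(\epsilon N)$. So in a uniformly random episode, $x_{H+1}=\langle w,a^*\rangle$ with probability $1-o(1)$.

Now use the fresh $w$ in that episode's segment, with a fair coin as its label. Each label value previously had conditional probability at least $1/4$, so the error probability at most doubles. The final state therefore predicts $\langle w,a^*\rangle$ with probability $1-o(1)$, contradicting the assumption. ∎
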